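\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\occ}{\mathrm{occ}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}

\title{Efficient DFA learning from the prefixes of a single binary string achieves the logarithm of the optimal compression, which is tight unless $\NP\subseteq\BPP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a smallest deterministic finite automaton consistent with the labeled prefixes of a single binary string is NP-hard.
If there are $n$ prefixes, then $n$ states trivially suffice.
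We ask by what factor this number can be reduced efficiently when the optimum reduces it by a factor of $\rho$.
We give a deterministic polynomial-time algorithm that achieves the factor $\Omega(\log\rho)$.
We also prove a matching lower bound: for every sufficiently large constant $\rho$, it is NP-hard under randomized reductions to distinguish strings that admit $n/\rho$ states from strings that need $\Omega(n/\log\rho)$ states.
The algorithm depends on the sample being a path.
Under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm guarantees any unbounded function of $\rho$ on general prefix-closed binary samples.
All three results carry over to Moore and Mealy machines with binary inputs and outputs.
\end{abstract}

\section{Introduction}
Finding a smallest deterministic finite automaton (DFA) that agrees with a labeled sample is NP-hard \citep{Gold,Angluin}.
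\citet{PW} proved that it is also hard to come within any polynomial of the optimum $m_*$.
\citet{CLN} proved that, for samples of total length $n$, it is NP-hard to distinguish $m_*\le n^{\epsilon}$ from $m_*\ge n^{1-\epsilon}$.

Exact minimization stays hard when the sample is highly structured.
\citet{Zhang} showed this for prefix-closed samples, and \citet{DYS} showed it for samples consisting of all prefixes of one binary string, which record one execution of a system that cannot be reset.
The reduction of \citeauthor{DYS} leaves even a factor-$2$ approximation possible for a single string.
They ask how well this case can be approximated, and suggest that it may be easier because the sample is a path and not a tree.

In this paper, we show that a path is indeed easier, and we determine by how much.
A prefix-closed sample of $n$ strings is fitted by its prefix tree, which has $n$ states.
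Say that a consistent DFA with $m$ states achieves \emph{compression} $n/m$, and let $\rho=n/m_*$ be the optimal compression.
A gap of $n^\epsilon$ versus $n^{1-\epsilon}$ leaves room for compression $n^{\epsilon}$, so it does not tell us whether the prefix tree can be improved on.
We prove the following.
\begin{itemize}
\item For the prefixes of a single binary string, compression $\Omega(\log\rho)$ is achievable in deterministic polynomial time (Theorem~\ref{thm:upper}).
For instance, we find $O(n/\log n)$ states whenever $m_*\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
\item This guarantee is optimal up to an absolute constant factor, for every sufficiently large constant $\rho$, unless $\NP\subseteq\BPP$ (Theorem~\ref{thm:lower}).
Under the same assumption, the single-string problem therefore has no constant-factor approximation.
\item For general prefix-closed binary samples, no unbounded function of $\rho$ can be guaranteed in polynomial time, assuming the randomized Gap Exponential Time Hypothesis (Theorem~\ref{thm:tree}).
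\end{itemize}
The first result has an unconditional structural form.
The largest number $\omega$ of pairwise conflicting prefixes is a lower bound on $m_*$, and such cliques are used in exact DFA identification \citep{HV}.
We show that $m_*=O(n/\log(2n/\omega))$ for a single binary string.
Thus such a string needs linearly many states only if it has a clique of linear size.

The algorithm copies a few pieces of the string and lets the rest of the string travel along these copies.
This resembles parsing relative to a reference text \citep{ZM}, with the reference sampled from the text itself \citep{HPZ}.
The difficulty specific to automata is that a phrase can leave a copy only through an unused transition, and each such transition serves only one phrase.
For the lower bound, a bounded number of input choices must suffice to cause an error with constant probability, in an amortized sense, even for a machine that is much larger than the intended one.
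We obtain this by interleaving many copies of a small gadget and applying the parallel repetition theorem of \citet{Raz}.

\section{Preliminaries}
We write $[i,j]$ for the set of integers from $i$ to $j$.
The function $\log$ has base $2$, and $\Ent$ is the binary entropy function.
For $\gamma\le1/2$, the set $[1,h]$ has at most $2^{\Ent(\gamma)h}$ subsets of size at most $\gamma h$.

A \emph{minimal cover} of a set of integers is an inclusion-minimal family of intervals whose union contains the set.
No member of a minimal cover contains another.
Moreover, no integer lies in three members, because among three intervals with a common point, one is contained in the union of the other two.

A \emph{machine} over an input alphabet $\Sigma$ and a label alphabet $\Delta$ has a finite set $Q$ of states, an initial state, a transition function $\delta\colon Q\times\Sigma\to Q$, and a label in $\Delta$ for each state.
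In a \emph{partial} machine, some transitions and the initial state may be undefined.
A DFA is a machine with $\Delta=\{+,-\}$.

A \emph{prefix-complete sample} of \emph{size} $n$ is a prefix-closed set of $n$ strings, each with a label.
A machine is \emph{consistent} with it if each string leads to a state with the label of that string.
The least number of states of a consistent machine is denoted by $m_*$.
An algorithm \emph{guarantees compression} $g$ on a class of samples if, for every $\rho\ge1$ and every sample in the class with $m_*\le n/\rho$, it returns a consistent machine with at most $n/g(\rho)$ states.

A \emph{run} is the sample formed by all prefixes of one string $x_1\cdots x_{n-1}$.
We identify the prefixes with the \emph{positions} $1,\dots,n$.
Position $p$ has label $y_p$, and the letter $x_p$ leads from $p$ to $p+1$.
The run is \emph{binary} if $\Sigma=\{0,1\}$ and $\Delta=\{+,-\}$.
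Positions $p$ and $p'$ \emph{conflict} if there is $k\ge0$ with $p+k,p'+k\le n$ such that $x_{p+i}=x_{p'+i}$ for all $i\in[0,k-1]$ and $y_{p+k}\ne y_{p'+k}$.
Let $\omega$ be the largest number of pairwise conflicting positions.
Conflicting positions need different states, so $\omega\le m_*$.

We state our results for the machines just defined.
Leaving the label of the empty prefix unobserved, as is customary for Moore machines, changes the optimum by at most one.
A DFA is converted into a Mealy machine on the same states by moving the labels to the incoming transitions.
A Mealy machine with binary outputs is converted into a DFA with twice as many states by remembering the last output.
Hence, with binary inputs and outputs, our results on compression hold for both models, with different constants.

Our main reduction starts from the following problem.
\begin{problem}[\textsc{Gap1in3}]
We are given a set $U$ of \emph{clauses}, each an ordered triple of Boolean variables, not necessarily distinct, such that every variable has at most $d$ occurrences.
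An assignment \emph{satisfies} a clause if it makes exactly one of the three entries true.
In a \emph{yes-instance}, some assignment satisfies all clauses.
In a \emph{no-instance}, every assignment violates at least $\epsilon|U|$ clauses.
The task is to distinguish the two cases.
\end{problem}
We fix constants $d$ and $\epsilon>0$ for which this is NP-hard.
Such constants exist because 3SAT with five occurrences per variable is NP-hard with perfect completeness and a constant gap \citep{Feige}, and the local reduction to one-in-three satisfiability \citep{Schaefer} preserves these properties and bounded occurrence.
Explicitly, replace $a\vee b\vee c$ by $(\bar a,p,q)$, $(b,q,r)$, $(\bar c,r,s)$ with new variables $p,q,r,s$, and tie each variable $v$ to a variable $\bar v$ by $(v,\bar v,f)$, $(f,f,t)$ with new variables $f,t$.

\section{Compressing the prefixes of a single binary string}\label{sec:upper}
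This section gives the algorithm.
The input alphabet is $\{0,1\}$, and the label alphabet is arbitrary.

Put $x_n=0$ and regard the run as the word $c=c_1\cdots c_n$ of pairs $c_p=(y_p,x_p)$.
The \emph{word of} an interval $J=[p,e]$ is $c_J=c_p\cdots c_e$.
Let $\occ(s)$ be the number of occurrences of a word $s$ in $c$, where the empty word occurs once at each position.
For nonempty $s$, let $\bar s$ be the word obtained by flipping the input letter in the last pair of $s$.

\subsection{Placing intervals on paths}
We \emph{place} an interval $[p,e]$ in a partial machine by choosing states $q_p,\dots,q_e$, not necessarily distinct, such that $q_i$ has label $y_i$ for all $i$ and $\delta(q_i,x_i)=q_{i+1}$ for $i<e$.
If $e<n$, the pair $(q_e,x_e)$ is the \emph{exit} of the placed interval.

\begin{lemma}\label{lem:glue}
Suppose that intervals covering $[1,n]$ are placed in a partial machine so that their exits are pairwise distinct undefined transitions.
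Then the machine can be completed, without adding states, to a consistent one.
\end{lemma}
\begin{proof}
For each position $p$, choose a placed interval containing $p$, and let $f(p)$ be the state that it assigns to $p$.
Make $f(1)$ initial, direct the exit of each interval $[p,e]$ to $f(e+1)$, and define the remaining transitions arbitrarily.
By induction on $p$, the state reached at position $p$ is one that some placed interval assigns to $p$.
It therefore has label $y_p$.
\end{proof}

Any interval $J$ can be placed on a \emph{fresh path} of $|J|$ new states.
Each state of such a path has an unused transition.
If the path was made for an interval containing an occurrence of $\bar c_{J'}$, then $J'$ can be placed on this occurrence at no cost, and its exit is unused by the path.

\begin{example}
Consider the input $000001011$ with labels ${-}{-}{+}{-}{-}{+}{-}{-}{-}{-}$.
Take a path of three states labeled $-,-,+$ and joined by $0$-transitions.
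The intervals $[1,3]$, $[4,6]$, $[7,8]$, $[9,9]$ and $[10,10]$ can all be placed at the beginning of this path.
Their four exits are distinct, so three states suffice.
\end{example}

\subsection{Finding many possible exits}
For a word $v$, let $W(v)$ be the largest number of pairwise conflicting positions at which $v$ starts.
Two occurrences of $v$ that continue with different labels conflict.
They do not conflict if they continue with the same label and different letters, or if one of them does not continue.
Hence, whenever $v$ occurs,
\begin{equation}\label{eq:W}
W(v)=\max\Bigl\{1,\ \sum_{y\in\Delta}\ \max_{a\in\{0,1\}}W\bigl(v\,(y,a)\bigr)\Bigr\}.
\end{equation}
In particular $\omega$, the value at the empty word, is computable in polynomial time.

If $\ln(n/\omega)<128$, we return the trivial machine with $n$ states.
(We do not optimize constants.)
Otherwise, let $K\ge8$ be the largest power of two with $16K\le\ln(n/\omega)$, and let $T=K^3$.
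Our goal is to use $O(n/K)$ states.

The \emph{ratio} of an interval $J$ is $r(J)=\occ(\bar c_J)/\occ(c_J)$.
Call $J$ \emph{useful} if $r(J)\ge1$ and $\occ(\bar c_J)\ge T^2$.
The \emph{weight} of a position $p$ is
\[
\kappa(p)=\sum_{e\,:\,[p,e]\text{ is useful}}\Bigl\lfloor\sqrt{r([p,e])}\Bigr\rfloor .
\]
Call $p$ \emph{terminal} if $\occ(c_{[p,n]})\ge T^2$.
The next lemma shows that, when $\omega$ is small, almost all other positions have large weight.

\begin{lemma}\label{lem:weight}
The sum of $\exp(-2\kappa(p))$ over all nonterminal positions $p$ is at most $T\sqrt{2n\omega}$.
\end{lemma}
\begin{proof}
For a word $v$, define
\[
\Phi(v)=\sum_p\exp\Bigl(-\sum_J\sqrt{r(J)}\Bigr),
\]
where $p$ ranges over the nonterminal positions at which $v$ starts, and $J$ over the useful intervals that start at $p$ and are longer than $v$.
We prove by downward induction on $|v|$ that
\[
\Phi(v)\le T\sqrt{2\,\occ(v)\,W(v)}.
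\]
The lemma follows from the case of the empty word, since $\sqrt r\le2\lfloor\sqrt r\rfloor$ for $r\ge1$.

If $\occ(v)<T^2$, the claim follows from $\Phi(v)\le\occ(v)$.
Otherwise, every occurrence of $v$ at a nonterminal position is followed by another pair.
Fix a label $y$.
Let $v_0$ and $v_1$ be the two extensions of $v$ by a pair with label $y$, named so that $n_0=\occ(v_0)\ge n_1=\occ(v_1)$, and let $W_y=\max\{W(v_0),W(v_1)\}$.
We claim that their occurrences contribute at most $T\sqrt{2(n_0+n_1)W_y}$ to $\Phi(v)$.

If $n_0<T^2$, this holds because the contribution is at most $n_0+n_1<2T^2$.
If $n_1=0$, it holds by induction.
In the remaining case, each occurrence of $v_1$ is a useful interval of ratio $t^2$, where $t=\sqrt{n_0/n_1}$.
The inequality $\operatorname{arsinh}t\le t$ gives $\exp(-t)\le\sqrt{t^2+1}-t$.
So the contribution is at most
\[
\Phi(v_0)+\exp(-t)\Phi(v_1)\le T\sqrt{2n_1W_y}\,\bigl(t+\exp(-t)\bigr)\le T\sqrt{2(n_0+n_1)W_y}.
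\]
Summing over $y$ and using the Cauchy--Schwarz inequality and~\eqref{eq:W} completes the induction.
\end{proof}

Call an interval $J$ \emph{periodic} if $\bar c_J$ has a period of at most $|J|/T$.
A position is \emph{ordinary} if it is nonterminal, lies in no periodic interval, and has weight at least $2K$.

\begin{lemma}\label{lem:exceptions}
The positions that are not ordinary can be covered by intervals placed in a partial machine with $O(n/K)$ states, with distinct undefined exits.
\end{lemma}
\begin{proof}
The terminal positions, if there are any, form an interval $[p,n]$ whose word has at least $T^2$ occurrences.
Two of these start at most $n/(T^2-1)$ apart.
So the length or a period of this word is at most $n/(T^2-1)$, and the interval can be placed on a path or cycle of at most that size.
It needs no exit.

Among the periodic intervals, choose a minimal cover of their union.
Its total length is at most $2n$.
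Place each chosen interval $J=[p,e]$ on its own cycle of at most $|J|/T$ states, which spells one period of $\bar c_J$.
The only transition from the state assigned to $e$ reads $1-x_e$, so the exit is undefined.
This takes at most $2n/T$ states.

Finally, $\omega\le n\exp(-16K)$, so Lemma~\ref{lem:weight} bounds the number of nonterminal positions of weight less than $2K$ by
\[
\exp(4K)\,T\sqrt{2n\omega}\le\sqrt2\,K^3\exp(-4K)\,n=O(n/K).
\]
Give each of them a fresh state.
\end{proof}

For each position $e$ and integer $t\ge1$, let $J_{e,t}$ be the longest useful interval that starts at an ordinary position, ends at $e$, and has ratio at least $t^2$, if there is one.
Let $\mathcal F$ be the family of these intervals, counted with multiplicity.
An ordinary position $p$ lies in $J_{e,t}$ whenever $[p,e]$ is useful and $t\le\sqrt{r([p,e])}$.
It therefore lies in at least $\kappa(p)\ge2K$ members of $\mathcal F$.
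Removing a minimal cover lowers this number by at most two.
So we can extract from $\mathcal F$ disjoint subfamilies $\mathcal C_1,\dots,\mathcal C_K$, each a minimal cover of the ordinary positions.

The next lemma bounds the number of intervals that compete for the same exits.
For a nonempty word $s$, let $E_t(s)$ be the set of right endpoints of the intervals $J$ such that $s$ is a suffix of $c_J$ and $r(J)\ge t^2$.

\begin{lemma}\label{lem:capacity}
We have $|E_t(s)|\le\occ(\bar s)/t^2$.
Consequently, at most $2\,\occ(\bar s)$ members of $\mathcal F$ have a word with suffix $s$.
\end{lemma}
\begin{proof}
Among the words of the intervals in the definition of $E_t(s)$, let $Z$ be the set of those that have none of the others as a suffix.
Every element of $E_t(s)$ ends an occurrence of a word of $Z$, so
\[
|E_t(s)|\le\sum_{z\in Z}\occ(z)\le t^{-2}\sum_{z\in Z}\occ(\bar z).
\]
The words $\bar z$ all end in $\bar s$, and none is a suffix of another.
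Hence the last sum is at most $\occ(\bar s)$.
The second claim follows by summing over $t$.
\end{proof}

\subsection{Choosing the paths}
The members of $\mathcal F$ may have very different lengths.
The paths must be long enough to carry all of them, but no single path should hold a large share of the occurrences of a word that we need.
We meet both requirements by cutting the run according to its own repetitions.

Call a word \emph{frequent} if it is empty or has $T$ pairwise disjoint occurrences.
Factors of frequent words are frequent.
Let $s$ be the word of a member of $\mathcal F$.
That member is useful and not periodic, so
\begin{equation}\label{eq:spread}
\occ(\bar s)\ge T^2,\quad\text{and distinct occurrences of $\bar s$ start more than $|s|/T$ apart.}
\end{equation}
Taking every $T$-th occurrence shows that $\bar s$ is frequent.

Partition $[1,n]$ from left to right into \emph{blocks} $B_1,\dots,B_b$.
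Each block is the shortest possible interval whose word is not frequent, or the whole remainder if there is no such interval.
Put $B_{b+1}=\emptyset$.
Let $B_i^-$ be $B_i$ without its last position, so that the word of $B_i^-$ is frequent.
For $s$ as above, an occurrence of $s$ or $\bar s$ meets at most two blocks.
Indeed, deleting its last pair leaves a frequent word, which cannot contain a whole block other than $B_b$.

Let $\xi_1,\dots,\xi_b$ be pairwise independent and uniform in $[1,K]$.
We proceed as follows.
\begin{enumerate}
\item For each $i$ with $\xi_i\le8$, create a fresh path for $B_i\cup B_{i+1}$.
A state of this path \emph{fits} a word $s$ if it corresponds to the last position of an occurrence of $\bar s$ that starts in $B_i$.
\item Each block $B_i$ \emph{requests} every member of $\mathcal C_{\xi_i}$ that meets $B_i$.
An interval requested by two blocks counts as two requests.
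\item Process the requests in order of nonincreasing length.
For a request $J$, take a state that fits $c_J$ and has not been taken before, and place $J$ on the corresponding occurrence of $\bar c_J$.
If there is no such state, the request \emph{fails}, and we place $J$ on a fresh path.
\end{enumerate}
The requests cover all ordinary positions, and their exits are distinct and undefined.

\begin{lemma}\label{lem:paths}
The expected number of states created in these three steps is at most $22n/K$.
\end{lemma}
\begin{proof}
Step~1 creates at most $16n/K$ states in expectation.
To bound the failures, fix the word $s$ of a member of $\mathcal F$, and let $\nu=\occ(\bar s)$.
Let $S_i$ be the number of states that fit $s$ on the path created for $B_i\cup B_{i+1}$, or $0$ if that path is not created.
Let $D_i$ be the number of requests of $B_i$ whose word has suffix $s$.

Suppose that a request with word $s$ fails.
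Then every state that fits $s$ was taken by an earlier request.
The word of that request is at least as long as $s$ and is fitted by the same state, so it has suffix $s$.
Hence a failure implies $\sum_iD_i>\sum_iS_i$.

Every occurrence of $\bar s$ that starts in $B_i$ lies in $B_i\cup B_{i+1}$, and every member of $\mathcal F$ meets at most two blocks.
With Lemma~\ref{lem:capacity}, this gives
\[
\E\sum_iS_i=\frac{8\nu}{K},\qquad \E\sum_iD_i\le\frac{4\nu}{K}.
\]

Next we show that $S_i,D_i\le2\nu/T$.
At most $\nu/T$ occurrences of $\bar s$ lie inside $B_i^-$, since each of them recurs in $T$ disjoint occurrences of the word of $B_i^-$.
Any other occurrence that starts in $B_i$ contains the last position of $B_i$, and by~\eqref{eq:spread} there are at most $T\le\nu/T$ of those.
This bounds $S_i$.
The requests counted by $D_i$ that lie inside $B_i^-$ have distinct right endpoints, since they belong to one minimal cover.
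The ratio of an interval depends only on its word.
So translating these requests to the $T$ disjoint occurrences yields distinct elements of $E_1(s)$, and by Lemma~\ref{lem:capacity} there are at most $\nu/T$ such requests.
Any other request of $B_i$ contains the first or the last position of $B_i$, and there are at most $4\le\nu/T$ of those.
This bounds $D_i$.

The difference $S_i-D_i$ depends only on $\xi_i$.
Thus $\sum_i(S_i-D_i)$ has mean at least $4\nu/K$ and variance at most
\[
\sum_i\E(S_i-D_i)^2\le\frac{2\nu}{T}\sum_i\E(S_i+D_i)\le\frac{24\nu^2}{TK}.
\]
By Chebyshev's inequality, it is negative with probability at most $3K/(2T)=3/(2K^2)$.
The covers $\mathcal C_1,\dots,\mathcal C_K$ have total length at most $2Kn$, and each member is requested at most twice.
So the expected total length of the failed requests is at most $6n/K$.
\end{proof}

\begin{theorem}\label{thm:upper}
Given a run of size $n$ over a binary input alphabet, one can construct in deterministic polynomial time a consistent machine with
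\[
O\!\left(\frac{n}{\log(2n/\omega)}\right)
\]
states.
In particular, compression $\Omega(\log\rho)$ can be guaranteed on such runs in polynomial time.
\end{theorem}
\begin{proof}
The bound is trivial if $\ln(n/\omega)<128$.
Otherwise $K=\Theta(\log(2n/\omega))$.
Take the disjoint union of the partial machines of Lemmas~\ref{lem:exceptions} and~\ref{lem:paths}, and apply Lemma~\ref{lem:glue}.
All the objects involved are computed in polynomial time from the occurrence counts of the factors of $c$.

To remove the randomness, use the standard pairwise independent sample space.
Identify the blocks with distinct elements $i$ of a field of characteristic two with between $n$ and $2n$ elements.
Let $\xi_i-1$ be given by the first $\log K$ bits of $ai+a'$, try all $O(n^2)$ pairs $(a,a')$, and keep the smallest machine.
The last claim follows from $\omega\le m_*$.
\end{proof}

We note that a uniformly random binary run attains this bound with high probability.
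Each of the at most $2^mm^{2m}$ DFAs with $m$ states is consistent with probability $2^{-n}$, so $m_*=\Omega(n/\log n)$.
On the other hand, let $\ell=\lfloor(\log n)/4\rfloor$.
By Chernoff's bound on each residue class of positions modulo $\ell$, every word of length $\ell$ occurs $O(\sqrt n)$ times.
Then~\eqref{eq:W} gives $\omega=O(2^\ell\sqrt n)=O(n^{3/4})$.

\section{Hardness of compressing beyond the logarithm}\label{sec:lower}
This section shows that Theorem~\ref{thm:upper} cannot be improved even when a much smaller machine is promised to exist.
We first reduce the alphabets, so that the main construction can use large ones.

\subsection{Reduction to binary alphabets}
The following encoding uses the long $0$-chains of \citet{DYS}.

\begin{lemma}\label{lem:binary}
A run of size $n$ over $\Sigma$ and $\Delta$ can be converted, in time polynomial in $n$, $|\Sigma|$ and $\log|\Delta|$, into a binary run such that the value $m_*/n$ changes by a factor of at most two.
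\end{lemma}
\begin{proof}
Encode the labels in $\{+,-\}^k$ and the letters in $\{0,1\}^{k'}$, using codes of minimum positive length, and let $L=k+2^{k'+1}$.
For $p=1,\dots,n$, the new input contains $0^L0^k$, followed by the code of $x_p$ if $p<n$.
The labels along $0^L$ are ${-}^{L-1}{+}$, and the labels along $0^k$ spell the code of $y_p$.
All other labels are $-$.
The new size lies between $Ln$ and $2Ln$, so it suffices to show that the new optimum lies between $Lm_*$ and $2Lm_*$.

For the upper bound, replace each state of an optimal machine by a chain of $L+k$ states, followed by a binary tree with $2^{k'+1}-2$ further states that reads the next letter.
Each leaf has a $0$-transition to the appropriate chain.
Add one initial state.

For the lower bound, take a DFA consistent with the new run.
For $i\in[1,L]$, let $q_{p,i}$ be its state after the $i$-th zero of the $p$-th group.
The least number of zeros that lead from $q_{p,i}$ to a state labeled $+$ is $L-i$.
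So $q_{p,i}=q_{p',i'}$ implies $i=i'$ and $q_{p,L}=q_{p',L}$.
The DFA thus has at least $L$ states for each distinct state $q_{p,L}$.
The state $q_{p,L}$ determines $y_p$, and together with $x_p$ it determines $q_{p+1,L}$.
Hence these states form a machine consistent with the original run, and there are at least $m_*$ of them.
\end{proof}

\subsection{The reduction}
For $z\in\F_3^3$ and $j\in[1,3]$, let $\pi_j(z)\in\F_3^2$ consist of the $j$-th entry of $z$, followed by the sum of the other two entries.
Two points of $\F_3^2$ are \emph{opposite} if they differ in both entries.
A \emph{query} is an unordered pair of opposite points, so each point belongs to four queries.
As in the reduction of \citet{Zhang}, a query names an edge of a graph and asks which endpoint was seen earlier.

By a \emph{line} we mean a line parallel to a coordinate axis.
If any two distinct points of a set differ in exactly one entry, then the set lies on a line.
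This gives two facts.
\begin{itemize}
\item[(L1)] A subset of $\F_3^2$ without opposite points lies on a line.
\item[(L2)] If $Z\subseteq\F_3^3$ does not lie on a line, then $\pi_j(Z)$ contains opposite points for some $j$.
\end{itemize}
For (L2), take two points of $Z$ whose difference has at least two nonzero entries.
If it has exactly two, either of their indices serves as $j$.
If it has three, then some two of them have a nonzero sum, and the remaining index serves as $j$.

Let $U$ be an instance of \textsc{Gap1in3} with $|U|\ge2$, and let $h$ be a positive integer.
An \emph{occurrence} is a pair in $U\times[1,3]$.
We number the occurrences of each variable by elements of $[1,d]$.
A \emph{location} is a clause or an occurrence.
A label of our run consists of a \emph{clock} in $[0,4h]$, a vector of $h$ locations, and an \emph{answer} in $\F_3^2\cup\{\bot\}$.

A \emph{round} for $u=(u_1,\dots,u_h)\in U^h$ begins at the label $(0,u,\bot)$.
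It has four phases, each with one letter for each $i=1,\dots,h$ in turn.
Each of these letters advances the clock by one, and the answer is $\bot$ unless stated otherwise.
All random choices are uniform and use fresh randomness.
\begin{description}
\item[Load.] The letter is a random vector $z_i\in\F_3^3$.
\item[Move.] Choose $j_i\in[1,3]$ at random, let $v_i$ be the $j_i$-th variable of $u_i$, and choose a random occurrence $o_i$ of $v_i$.
The letter consists of $j_i$ and the number of $o_i$.
The $i$-th location becomes $o_i$.
\item[Query.] Let $w_i=\pi_{j_i}(z_i)$.
The letter is a random query $e_i$ containing $w_i$, and the answer after this letter is $w_i$.
\item[Return.] The letter is the number of the occurrence $(u_i,j_i)$ of $v_i$.
The $i$-th location becomes $u_i$ again.
\end{description}
A final letter $\#$ leads to the label $(0,u',\bot)$, where $u'$ is the successor of $u$ in a fixed cyclic order on $U^h$.

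The input alphabet $\Sigma$ has constant size.
The current label and the letter determine the next clock and the next locations.
The clock determines which locations are clauses, so we may take $|\Delta|\le10(4h+1)(3|U|)^h$.
Put
\[
A=(9|U|)^h .
\]

\begin{lemma}\label{lem:yes}
If $U$ is a yes-instance, then every run made of consecutive rounds is consistent with a machine with at most $10(4h+1)A$ states.
\end{lemma}
\begin{proof}
Fix a satisfying assignment.
A state consists of the current label and a small memory for each $i$.
On loading $z_i$, the machine stores the two entries of $z_i$ at the false positions of $u_i$.
On moving, it keeps only the second entry of $w_i$ if $v_i$ is true, and only the first entry if $v_i$ is false.
In both cases this entry is computable from the stored ones.
It identifies $w_i$ within the query $e_i$, after which the memory is erased.
For each clock value, the $i$-th location and memory thus have at most $9|U|$ joint values: $|U|\cdot9$ at a clause and $3|U|\cdot3$ at an occurrence.
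The answer has ten values.
\end{proof}

\subsection{A single round for a no-instance}
Let $U$ be a no-instance, and consider the following game between two players who cannot communicate.
A referee chooses a clause, a vector $z\in\F_3^3$ and $j\in[1,3]$ uniformly.
The first player sees the clause and $z$, and replies with $a\in[1,3]$.
The second sees the $j$-th variable of the clause and $\pi_j(z)$, and replies with a truth value.
They win if this value is true exactly when $a=j$.

The second player's replies on the zero vector form an assignment.
If the clause is violated by this assignment and $z=0$, the players lose for at least one $j$.
So they win with probability at most $1-\epsilon/81$.

The theorem of \citet{Raz} states that if a two-player game has value at most $1-\epsilon'$, then the players win all of $k$ independent copies, played simultaneously, with probability at most $2^{-c_0k}$.
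Here $c_0>0$ depends only on $\epsilon'$ and the numbers of possible replies.
By a union bound over the set of lost copies, for $\beta\le1/2$ they win at least $(1-\beta)h$ of $h$ copies with probability at most $2^{(\Ent(\beta)-c_0(1-\beta))h}$.
We can therefore fix constants $\alpha,\beta>0$ such that, for all strategies, including randomized ones,
\begin{equation}\label{eq:raz}
\Pr[\text{at least $(1-\beta)h$ of $h$ copies are won}]\le2^{-2\alpha h}.
\end{equation}

A machine \emph{passes} a round from a state if it produces the prescribed label after each letter of the round.

\begin{lemma}\label{lem:round}
There are constants $\tau>0$ and $h_0$ with the following property.
Let $U$ be a no-instance, let $h\ge h_0$, and let $M$ be a machine with $m\le2^{\tau h+1}A$ states.
Choose any state $q_u$ for each $u\in U^h$.
Then, for uniform $u$, the machine passes a random round for $u$ from $q_u$ with probability at most $2^{-\tau h}$.
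\end{lemma}
\begin{proof}
Choose $0<\gamma\le\beta/14$ so small that
\[
\lambda=2^{\Ent(2\gamma)}\,27^{7\gamma}\le\min\{3^{\beta/4},2^{\alpha/2}\},
\]
and then $\theta>0$ with $(27\theta)^\gamma\le1/4$.
We fix $\tau$ and $h_0$ at the end.

Let $q'$ and $q''$ be the states after the load phase and after the move phase.
Let $\mu_i$ be the conditional distribution of $z_i$ given $u,q',z_1,\dots,z_{i-1}$, and let $Z_i$ be the set of vectors of $\mu_i$-probability at least $\theta$.
It is nonempty since $\theta<1/27$.
Let $I_i$ be the set of points of $\F_3^2$ that $M$, in its state just before the $i$-th query, would give as the answer to each of the four queries containing them.
The set $I_i$ has no opposite points, so it lies on a line by (L1).
Call the index $i$
\begin{itemize}
\item \emph{light} if $z_i\notin Z_i$,
\item \emph{exposed} if $\pi_{j_i}(Z_i)\not\subseteq I_i$,
\item \emph{wide} if $Z_i$ does not lie on a line, and
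\item \emph{thin} if $|Z_i|=1$.
\end{itemize}
We bound the probabilities of six events whose union contains the event of passing.

\smallskip\noindent
\emph{(a) At least $\gamma h$ indices are light.}
Given $u,q',z_1,\dots,z_{i-1}$, the index $i$ is light with probability at most $27\theta$.
So this event has probability at most $2^h(27\theta)^{\gamma h}\le2^{-h}$.

\smallskip\noindent
\emph{(b) The machine passes, and at least $\gamma h$ indices are exposed.}
Reveal $u$, $q'$ and all $j_i$ and $o_i$, and then reveal the pairs $(z_i,e_i)$ one at a time.
Just before $(z_i,e_i)$ is revealed, we know whether $i$ is exposed.
At that moment $z_i$ has distribution $\mu_i$, because the moves are independent of the loaded vectors, and each earlier query depends only on its own $w_k$ and fresh randomness.
If $i$ is exposed, some vector in $Z_i$ and one of its four queries produce a wrong answer.
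So $M$ errs at this query with conditional probability at least $\theta/4$.
It survives $\lceil\gamma h\rceil$ exposed indices with probability at most $(1-\theta/4)^{\gamma h}$.

\smallskip\noindent
\emph{(c) At least $6\gamma h$ indices are wide, and fewer than $\gamma h$ are exposed.}
Fix $u$ and $z=(z_1,\dots,z_h)$, which determine all the sets $Z_i$.
By (L2), each wide index has a value of $j_i$ that makes it exposed, whatever $I_i$ is.
The $j_i$ are independent and uniform, so Chernoff's bound gives probability at most $\exp(-\gamma h/4)$.

\smallskip\noindent
\emph{(d) The state $q'$ has label $(h,u,\bot)$, fewer than $\gamma h$ indices are light, fewer than $6\gamma h$ are wide, and at least $\beta h/2$ are thin.}
Fix $u$, $q'$ and the set of light indices.
The tuples $z$ with these data are the leaves of a prefix tree.
A node at depth $i-1$ has at most $b_i$ children, where $b_i=27$ if $i$ is light and $b_i=|Z_i|$ otherwise.
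Hence $\sum_z\prod_i b_i^{-1}\le1$.
Every $z$ in the event satisfies $\prod_ib_i\le27^{7\gamma h}3^{(1-\beta/2)h}$, so this quantity also bounds the number of such $z$.
Since the label of $q'$ names $u$, there are at most $m$ choices for $(u,q')$.
There are at most $2^{\Ent(\gamma)h}$ choices for the set of light indices, and $3^hA$ pairs $(u,z)$ in all.
The probability is therefore at most
\[
(m/A)\,\lambda^h\,3^{-\beta h/2}\le2^{\tau h+1}3^{-\beta h/4}.
\]

\smallskip
For the last two events, write $o$, $w$ and $e$ for the tuples of the $o_i$, $w_i$ and $e_i$.
Any state can be used in place of $q''$ to read $e$, and it then defines its own sets $I_1,\dots,I_h$.
Let $\Lambda$ be the set of states with label $(2h,o,\bot)$ for which $w_i\in I_i$ holds for all but at most $2\gamma h$ indices.
Note that $\Lambda$ is a function of $(o,w,e)$.

\smallskip\noindent
\emph{(e) The set $\Lambda$ has more than $2^{\alpha h}$ elements.}
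The tuple $o$ is uniform among $(3|U|)^h$ values, and the pairs $(w_i,e_i)$ are independent of it and of each other.
For a fixed state, $I_i$ is determined by $e_1,\dots,e_{i-1}$ and has at most three elements, while $w_i$ is uniform on nine.
So this state belongs to $\Lambda$ with probability at most
\[
(3|U|)^{-h}\,2^{\Ent(2\gamma)h}\,3^{-(1-2\gamma)h}\le\lambda^h/A .
\]
By Markov's inequality, the event has probability at most $2^{\tau h+1}2^{-\alpha h/2}$.

\smallskip\noindent
\emph{(f) The machine passes, and none of (a)--(e) occurs.}
In this case fewer than $\gamma h$ indices are light, fewer than $\gamma h$ are exposed, fewer than $6\gamma h$ are wide, and fewer than $\beta h/2$ are thin.
An index that is neither light nor exposed satisfies $w_i\in I_i$, so $q''\in\Lambda$.

We now play $h$ copies of the game.
The first player sees $(u,z)$ and computes $q'$ and the sets $Z_i$.
If $i$ is neither wide nor thin, her reply $a_i$ is the direction of the line containing $Z_i$.
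The second player sees all $v_i$ and $w_i$.
He samples $o$ and $e$ privately as in a round, and chooses a uniform state from $\Lambda$.
In copy $i$ he replies ``true'' exactly if the set $I_i$ of the chosen state has two points with different first entries.
All unspecified replies are arbitrary.

The questions, together with $o$ and $e$, are distributed as in a round.
Given event (f), the second player chooses $q''$ with probability at least $2^{-\alpha h}$.
Suppose that he does, and that $i$ is not wide, thin or exposed.
Then $I_i$ lies on a line and contains $\pi_{j_i}(Z_i)$.
The latter set has two points that differ only in the first entry if $j_i=a_i$, and only in the second entry otherwise.
So copy $i$ is won.
There are at least $(1-7\gamma-\beta/2)h\ge(1-\beta)h$ such indices.
By~\eqref{eq:raz}, event (f) has probability at most $2^{-\alpha h}$.

\smallskip
In total, the probability of passing is at most
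\[
2^{-h}+(1-\theta/4)^{\gamma h}+\exp(-\gamma h/4)+2^{\tau h+1}\bigl(3^{-\beta h/4}+2^{-\alpha h/2}\bigr)+2^{-\alpha h}.
\]
This is at most $2^{-\tau h}$ if $\tau$ is a sufficiently small constant and $h$ is sufficiently large.
\end{proof}

\subsection{Inapproximability}
Let $R=\lceil9^h2^{\tau h}\rceil$.
Our run goes $R$ times around the cyclic order on $U^h$, with independent rounds.
It has $N=R|U|^h$ rounds and size $n=(4h+1)N+1$, and
\[
2^{\tau h}A\le N\le2^{\tau h+1}A .
\]
We finish with a counting argument in the manner of \citet{BEHW}.
Counting all machines would lose a factor of $\log n$.
We lose only a factor of $O(h)$, because the labels confine every transition to $2^{O(h)}$ possible targets.

\begin{lemma}\label{lem:no}
There is a constant $c_1>0$ such that, for all sufficiently large $h$ and every no-instance, the run satisfies $m_*>c_1N$ with probability at least $2/3$.
\end{lemma}
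\begin{proof}
Fix a machine with at most $N$ states.
Let $p_u$ be the maximum, over all states, of the probability of passing a round for $u$ from that state.
By the inequality of arithmetic and geometric means and Lemma~\ref{lem:round}, the machine is consistent with the run, for any fixed initial state, with probability at most
\[
\prod_{u\in U^h}p_u^R\le\Bigl(|U|^{-h}\sum_up_u\Bigr)^{N}\le2^{-\tau hN}.
\]
The same bound holds for a partial machine, as we may complete it arbitrarily.

In a round for $u$, the $i$-th location is either $u_i$ or an occurrence of a variable of $u_i$.
So each label is associated with at most $d^h$ tuples $u$, and it appears at most $D=d^hR+1$ times in the run.
Take a consistent machine with at most $c_1N$ states, where $c_1\le1$, and delete the states and transitions that the run does not use.
At most $D$ states of each label remain.
We number them within each label so that the initial state comes first in its label.
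Each remaining transition has at most $10D$ possible targets, since the next clock and locations are prescribed.
The resulting partial machine thus belongs to a family, independent of the random choices, of size at most
\[
(D+1)^{|\Delta|}\,(10D+1)^{|\Sigma|c_1N}.
\]
Here $\log(10D+1)=O(h)$, $|\Sigma|=O(1)$ and $|\Delta|\le10(4h+1)3^{-h}N$.
For a sufficiently small constant $c_1$ and all sufficiently large $h$, the family has at most $2^{\tau hN/2}$ members.
The probability that one of them is consistent is at most $2^{-\tau hN/2}\le1/3$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_2>0$ such that, for every sufficiently large constant $\rho$, it is NP-hard under randomized polynomial-time reductions to distinguish binary runs of size $n$ with
\[
m_*\le\frac n\rho\qquad\text{from those with}\qquad m_*>\frac{c_2\,n}{\log\rho}.
\]
Hence, unless $\NP\subseteq\BPP$, every compression $g$ guaranteed on binary runs by a polynomial-time algorithm satisfies $g(\rho)=O(\log\rho)$.
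\end{theorem}
\begin{proof}
Let $h=\lceil\tau^{-1}\log(20\rho)\rceil$.
The run above is generated in time $|U|^{O(h)}$.
For a yes-instance, Lemma~\ref{lem:yes} gives $m_*/n\le10\cdot2^{-\tau h}\le1/(2\rho)$ for all random choices.
For a no-instance, Lemma~\ref{lem:no} gives $m_*/n>c_1/(4h+2)$ with probability at least $2/3$.
Apply Lemma~\ref{lem:binary}.

An algorithm with $g(\rho)\ge(\log\rho)/c_2$ for one sufficiently large $\rho$ would distinguish the two cases by the size of its output.
\end{proof}

The gap $c_2\rho/\log\rho$ is unbounded.
So the minimum DFA consistent with a binary run has no constant-factor polynomial-time approximation unless $\NP\subseteq\BPP$.

\section{Compressing prefix-complete samples of binary strings}\label{sec:tree}
This section shows that Theorem~\ref{thm:upper} does not extend from paths to trees.
We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH).
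It states that, for some $\eta>0$, no randomized algorithm running in time $O(2^{\eta k})$ distinguishes satisfiable 3-CNF formulas with $k$ variables and $O(k)$ clauses from those in which every assignment violates more than an $\eta$-fraction of the clauses.

We use two known results.
First, \citet[Section~5.1]{Gap} proved that, under Gap-ETH, there are constants $\sigma,r_0>0$ with the following property.
For all integers $q\ge r\ge r_0$, no algorithm running in time $O_{q,r}(N^{\sigma r})$ distinguishes $N$-vertex graphs with a clique of size $q$ from those with no clique of size $r$.
Second, \citet[Lemma~1]{DYS} convert a graph $(V,E)$ without isolated vertices, in polynomial time, into an integer $L$ and a binary prefix-complete sample.
The graph is $k$-colorable if and only if the sample has a consistent DFA with fewer than $(k+1)L$ states.
The prefix tree of the sample consists of one $0$-chain of length $L$ per vertex and at most $L$ further nodes.
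Thus, if $\chi$ is the chromatic number,
\begin{equation}\label{eq:chi}
\frac{\chi}{|V|+1}\le\frac{m_*}{n}\le\frac{\chi+1}{|V|}.
\end{equation}

We connect the two results by a Cayley graph on a Sidon-type set, a device used by \citet{CGV} and \citet{GR}.
Let $G$ be a graph on $[1,N]$ with $N\ge3$, and let $P$ be a prime with $N<P\le2N$.
Put $a_i=(i,i^2,i^3)\in\F_P^3$.
Let $G'$ be the graph on $\F_P^3$ in which two points are adjacent if their difference is $a_i-a_j$ for an edge $\{i,j\}$ of $G$.
Let $\chi$ be the chromatic number of the complement of $G'$, that is, the least number of cliques that cover the vertices of $G'$.

\begin{lemma}\label{lem:cayley}
If $G$ has a clique of size $q$, then $\chi\le P^3(1+\ln q)/q+1$.
If $G$ has no clique of size $r$, then $\chi\ge P^3/r^2$.
\end{lemma}
\begin{proof}
If $C$ is a clique of size $q$ in $G$, every translate of $\{a_i\mid i\in C\}$ is a clique of $G'$.
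Choosing $\lceil P^3(\ln q)/q\rceil$ random translates leaves at most $P^3/q$ points uncovered in expectation.
Cover these by singletons.

For the second claim, it suffices to bound the size of a clique of $G'$ containing $0$.
Let $a_i-a_j$ and $a_k-a_l$ be two other members, with difference $a_s-a_t$, where $\{i,j\}$, $\{k,l\}$ and $\{s,t\}$ are edges.
Then $a_i+a_l+a_t=a_j+a_k+a_s$.
Since $P>3$, Newton's identities show that the multisets $\{i,l,t\}$ and $\{j,k,s\}$ are equal.
So the three arcs $j\to i$, $k\to l$ and $s\to t$ enter each vertex as often as they leave it.
None is a loop, so they form a triangle.
It follows that the endpoints of all the edges representing nonzero members form a clique of $G$.
There are fewer than $r$ such endpoints, so the clique of $G'$ has at most $r^2$ members.
\end{proof}

\begin{theorem}\label{thm:tree}
Assuming randomized Gap-ETH, no polynomial-time algorithm guarantees an unbounded compression $g$ on prefix-complete samples with binary inputs and labels.
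\end{theorem}
\begin{proof}
Suppose that such an algorithm exists.
Given $G$, apply it to the sample obtained from the complement of $G'$.
This complement has no isolated vertices, since $G'$ has degree less than $N^2$.
The whole procedure takes time $O(N^a)$ for a constant $a$.
Choose an integer $r\ge r_0$ with $\sigma r\ge a$, then $\rho$ with $g(\rho)>2r^2$, and then $q\ge r$ with $(3+\ln q)/q\le1/\rho$.

If $G$ has a clique of size $q$, then $P^3\ge q$, so~\eqref{eq:chi} and Lemma~\ref{lem:cayley} give $m_*/n\le(3+\ln q)/q\le1/\rho$.
The algorithm then returns fewer than $n/(2r^2)$ states.
If $G$ has no clique of size $r$, they give $m_*\ge n/(2r^2)$.
The procedure distinguishes the two cases, which contradicts the theorem of \citet{Gap}.
\end{proof}

\section{Conclusion and future work}
For the prefixes of a single binary string, the best compression that can be guaranteed in polynomial time is $\Theta(\log\rho)$, unless $\NP\subseteq\BPP$.
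For general prefix-closed binary samples, every such guarantee is bounded, assuming Gap-ETH.
In this sense a path is easier than a tree by exactly a logarithmic factor.

Our reduction takes time $|U|^{O(\log\rho)}$, so it establishes NP-hardness only for constant $\rho$.
In particular, we do not show that the $O(n/\log n)$ states found under the promise $m_*\le n^{1-\epsilon}$ are the best achievable efficiently.
Nor do we treat approximation ratios polynomial in $m_*$.
The reduction is also randomized.
A deterministic one along these lines would need an explicit sequence of rounds that is as hard to fit, up to a constant factor, as a random sequence.
Finally, the constants in our algorithm are far too large for practice, and it would be useful to know whether a simple state-merging rule has the same guarantee.

\end{document}
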